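\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{que}[thm]{Question}
\begin{document}

\title{\bf Sharp bounds on two probability functions for infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Sun, Hu and Sun showed that a Gamma random variable lies below its mean with probability greater than $\frac12$, and within one standard deviation of its mean with probability greater than $P\{|Z|\le1\}\approx0.6827$, where $Z$ is standard normal. We study both inequalities for a nondegenerate infinitely divisible random variable $X$. If $X$ has finite mean, no negative jumps and a nonincreasing L\'evy density, we prove that $P\{X\le E[X]\}\ge\frac12$, with equality only for normal distributions. The second inequality is known to fail in general. We find its optimal correction for small kurtosis: there is an absolute constant $\gamma_0>0$ such that every $X$ with variance $\sigma^2$ and excess kurtosis $\gamma\le\gamma_0$ satisfies $P\{|X-E[X]|\le(1+\frac12\sqrt\gamma)\sigma\}\ge P\{|Z|\le1\}$. No other condition on the L\'evy measure is needed, and the coefficient $\frac12$ cannot be reduced.
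\end{abstract}

\section{Introduction}

How much mass must a distribution place below its mean, and how much within one standard deviation of its mean? Chv\'atal's conjecture for the binomial distribution (see Janson \cite{Ja}) concerns the first question. Tomaszewski's conjecture for Rademacher sums, proved by Keller and Klein \cite{KK}, concerns the second. Starting from these two problems, Sun, Hu and Sun \cite{SHS1} showed that every Gamma random variable $X$ satisfies
\begin{equation}\label{one}
P\{X\le E[X]\}>\frac12
\end{equation}
and
\begin{equation}\label{two}
P\{|X-E[X]|\le\sqrt{{\rm Var}(X)}\}\ge P\{|Z|\le1\}\approx0.6827 .
\end{equation}
Throughout, $Z$ is a standard normal random variable, with distribution function $\Phi$ and density $\varphi$. They asked whether (\ref{two}) extends to infinitely divisible distributions, and the same can be asked about (\ref{one}). The Poisson distribution violates both inequalities, so some hypothesis or some correction is needed.

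In the first part of this paper, we consider (\ref{one}). For the Gamma distribution it is classical (cf. Chen and Rubin \cite{CR}). Related results are known for positive Gaussian quadratic forms (Sz\'ekely and Bakirov \cite{SB}) and for convex functions of Gaussian vectors (Kwapie\'n \cite{Kw}). Median bounds for the generalized hyperbolic and related families were recently studied by Gaunt and Ouimet \cite{GO}. For an arbitrary nonnegative infinitely divisible random variable with finite mean, the small deviation inequality of Fu et al. \cite{Fu} gives $P\{X\le E[X]\}\ge e^{-1}$. Poisson random variables with parameter $\lambda\uparrow1$ show that this is sharp. We prove that monotonicity of the L\'evy density restores the constant $\frac12$.

Denote by $\mathcal U$ the set of nondegenerate infinitely divisible random variables with finite mean whose L\'evy measure is carried by $(0,\infty)$ and has a nonincreasing density there. A Gaussian component is allowed, and the L\'evy measure may be zero.

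\begin{thm}\label{thm1}
For any $X\in\mathcal U$,
$$
P\{X\le E[X]\}\ge\frac12,
$$
and equality holds if and only if $X$ is normal.
\end{thm}

The set $\mathcal U$ is the spectrally positive, finite mean part of the class of $s$-selfdecomposable distributions (cf. Jurek \cite{Ju}). Its members need not be unimodal and may have infinite variance. Theorem \ref{thm1} has the following consequences.

\begin{cor}\label{cor}
{\rm (i)} Inequality (\ref{one}) holds for every nondegenerate, non-normal self-decomposable random variable with finite mean and no negative jumps.

\noindent{\rm (ii)} Let $\{L_t,t\ge0\}$ be a L\'evy process with finite mean, nonzero L\'evy measure and no negative jumps. Then
$$
P\left\{\int_0^T(L_t-E[L_t])\,dt\le0\right\}>\frac12,\qquad\forall\,T>0 .
$$

\noindent{\rm (iii)} The infimum of $P\{X\le\kappa E[X]\}$ over all nonnegative $X\in\mathcal U$ equals $0$ for $0<\kappa<1$, equals $\frac12$ for $\kappa=1$, and is greater than $\frac12$ for $\kappa>1$.
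\end{cor}

Part (ii) puts no condition on the shape of the L\'evy measure. Part (iii) shows that the phase transition found in \cite{SHS1} for the Gamma family holds for the whole class.

In the second part of this paper, we consider (\ref{two}). Sun, Hu and Sun \cite{SHS2} verified it for a number of continuous families. They also observed that it fails for Poisson and negative binomial distributions and, on numerical evidence, proposed continuity corrections for these two families. Zhang, Hu and Sun \cite{ZHS} proved that the left side of (\ref{two}) has a positive lower bound over all infinitely divisible distributions with finite variance. Monotonicity of the L\'evy density does not rescue (\ref{two}): for the Dickman distribution, whose L\'evy density is $x^{-1}1_{(0,1)}(x)$, the left side is approximately $0.6784$.

We therefore ask how much the interval must be widened. The answer is expressed through the excess kurtosis
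$$
\gamma:=\frac{E[(X-E[X])^4]}{({\rm Var}(X))^2}-3,
$$
which is nonnegative for infinitely divisible $X$.

\begin{thm}\label{thm2}
There is an absolute constant $\gamma_0>0$ with the following property. Let $X$ be any infinitely divisible random variable with variance $\sigma^2>0$, finite fourth moment and excess kurtosis $\gamma\le\gamma_0$. Then
\begin{equation}\label{tail}
P\left\{X-E[X]>\Big(1+\frac{\sqrt\gamma}{2}-\frac{\gamma}{25}\Big)\sigma\right\}\le P\{Z>1\},
\end{equation}
and consequently
\begin{equation}\label{corr}
P\left\{|X-E[X]|\le\Big(1+\frac{\sqrt\gamma}{2}\Big)\sigma\right\}\ge P\{|Z|\le1\}.
\end{equation}
If $\frac12\sqrt\gamma$ is replaced by $\theta\sqrt\gamma$ with $\theta<\frac12$, then (\ref{corr}) fails for Poisson random variables with arbitrarily small $\gamma$.
\end{thm}

If the jumps are at most $B$ in absolute value, then $\gamma\le B^2/\sigma^2$. Hence
$$
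P\{|X-E[X]|\le\sigma+B/2\}\ge P\{|Z|\le1\}\qquad\mbox{whenever }B\le\sqrt{\gamma_0}\,\sigma .
$$
In this range, the textbook half-step continuity correction thus gives an exact inequality, whether or not $X$ lives on a lattice. Also, for any nondeterministic L\'evy process with finite fourth moment, (\ref{corr}) applies to $L_t$ for all large $t$, and the correction $\frac12\sigma\sqrt\gamma$ does not depend on $t$.

The closest earlier results are Berry--Esseen bounds. The Kolmogorov distance from the standardized $X$ to $Z$ is at most $C\sqrt\gamma$ (Arizmendi and Jaramillo \cite{AJ}), and the bound of Korolev and Shevtsova \cite{KS} for Poisson sums allows $C=0.3041$. For small $\gamma$, this yields a coefficient of about $C/\varphi(1)\approx1.26$ in place of $\frac12$. Reaching $\frac12$ itself requires control of the terms of order $\gamma$, with no smoothness assumption on the distribution.

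The two proofs follow the same plan. Exponential tilting expresses a tail probability through the probabilities of crossing the threshold in a single jump (Section 2). These crossing probabilities are unknown in general, but at an extremal distribution they are fixed by the first-order conditions. Theorem \ref{thm1} and Corollary \ref{cor} are proved in Section 3, and Theorem \ref{thm2} in Section 4. Variational conditions were used for Gaussian quadratic forms in \cite{SB}. The integration by parts formula (\ref{stein}) below is well known, and it was recently combined with Laplace transforms in \cite[Section 4.4]{EMC} to obtain a comparison with unit positive jumps.

We have not computed $\gamma_0$, and our proof of (\ref{corr}) does not reach large $\gamma$. Our proof of Theorem \ref{thm1} uses infinite divisibility in an essential way. The following questions remain.

\begin{que}
Does (\ref{corr}) hold for all $\gamma$? Does $P\{S\le E[S]\}\ge\frac12$ hold for every finite sum $S$ of independent random variables with finite means and nonincreasing densities on $(0,\infty)$?
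\end{que}

\section{A tilting formula}

Let $X$ be infinitely divisible with mean $0$, variance $\sigma^2\in(0,\infty)$, Gaussian variance $a$ and L\'evy measure $\nu$. Define
$$
K(dz):=a\delta_0(dz)+z^2\nu(dz).
$$
Then $K$ has mass $\sigma^2$, and $\int z^2K(dz)$ is the fourth cumulant of $X$. Write $D_zg(x):=[g(x+z)-g(x)]/z$ for $z\ne0$, and $D_0g:=g'$. For $g\in C^1$ with bounded derivative, we have (cf. Arras and Houdr\'e \cite[Chapter 3]{AH})
\begin{equation}\label{stein}
E[Xg(X)]=\int E[D_zg(X)]\,K(dz).
\end{equation}
If $K$ has compact support, then
$$
\psi(s):=\ln E[e^{sX}]=\int\frac{e^{sz}-1-sz}{z^2}\,K(dz)
$$
is finite for all real $s$. In this case (\ref{stein}) extends by truncation to functions $g\in C^1$ whose derivative grows at most exponentially.

\begin{lem}\label{tilt}
Suppose that $K$ has compact support. Let $H$ be a nondecreasing $C^1$ function which equals $0$ on $(-\infty,0]$ and $1$ for all large arguments. Define
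$$
N(s):=\int E\big[e^{s(X+z)}D_zH(X)\big]K(dz).
$$
Then
\begin{equation}\label{tilt1}
E[H(X)]=\int_{-\infty}^0N(s)e^{-\psi(s)}ds,\qquad 1-E[H(X)]\ge\int_0^\infty N(s)e^{-\psi(s)}ds .
\end{equation}
The same holds for $H=1_{(0,\infty)}$ if the distribution function of $X$ is Lipschitz near $0$. Here the contribution of $z=0$ to $N$ is $a$ times the density of $X$ at $0$, and is zero if $a=0$.
\end{lem}

\noindent{\bf Proof.}\ \ Set $Q(s):=e^{-\psi(s)}E[e^{sX}H(X)]$. For $g(x)=e^{sx}H(x)$, we have
$$
D_zg(x)=e^{s(x+z)}D_zH(x)+g(x)\frac{e^{sz}-1}{z}.
$$
Hence (\ref{stein}) gives
\begin{equation}\label{tilt2}
E[(X-\psi'(s))e^{sX}H(X)]=N(s),
\end{equation}
that is, $Q'=Ne^{-\psi}$.

For $H=1_{(0,\infty)}$, apply (\ref{tilt2}) to smooth averages of the functions $1_{(y,\infty)}$, $0\le y\le\varepsilon$, and let $\varepsilon\downarrow0$. By the Lipschitz assumption, the integrand of $N(s)$ is bounded uniformly in $z$ and small $\varepsilon$. If $a>0$, then $X$ has a continuous density. So (\ref{tilt2}) passes to the limit.

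Finally, $Q(0)=E[H(X)]$ and $Q\le1$. Since $P\{X<0\}>0$, we also have $Q(s)\le e^{-\psi(s)}\to0$ as $s\to-\infty$. Integrating $Q'$ gives (\ref{tilt1}).\hfill$\Box$

\section{The minimum value problem for $P\{X\le E[X]\}$}

Let $X\in\mathcal U$. We may assume that $E[X]=0$. A nonincreasing density is a mixture of uniform densities, so
$$
\nu(dx)=\left(\int_{(x,\infty)}\frac{\lambda(dz)}{z}\right)dx,\qquad x>0,
$$
for a measure $\lambda$ on $(0,\infty)$ with $\int\frac{z^2}{1+z}\lambda(dz)<\infty$. Thus
\begin{equation}\label{LK}
E[e^{itX}]=\exp\left\{-\frac{at^2}{2}+\int\rho(itz)\,\lambda(dz)\right\},\qquad\rho(w):=\frac{e^w-1}{w}-1-\frac w2 .
\end{equation}
Denote the distribution function of $X$ by $F$.

\subsection{Existence of a minimizer}

\begin{lem}\label{logc}
The function $F$ is log-concave. In particular, it is Lipschitz near $0$, and its right and left derivatives at $0$ satisfy $0<f_+\le f_-<\infty$.
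\end{lem}

\noindent{\bf Proof.}\ \ By (\ref{LK}), $X$ is a weak limit of members of $\mathcal U$ with $a=0$ and finitely supported $\lambda$. Each of these is a weak limit of sums $c+\sum_{i=1}^ng_i(U_i)$, where the $U_i$ are independent and uniform on $[0,1]$ and $g_i(u)=z_i(u-1+p_i)_+/p_i$. The set
$$
\Big\{(u,x)\in[0,1]^n\times\mathbb R:\ c+\sum_ig_i(u_i)\le x\Big\}
$$
is convex. By Pr\'ekopa's theorem \cite{Pr} that marginals of log-concave functions are log-concave, each such sum has a log-concave distribution function. This property passes to weak limits.

Since $X$ is centered and nondegenerate, $F$ is positive near $0$ and $F(0)<1$. The remaining assertions follow from the concavity of $\ln F$.\hfill$\Box$

\begin{lem}\label{exist}
The infimum of $P\{X\le E[X]\}$ over $\mathcal U$ is attained.
\end{lem}

\noindent{\bf Proof.}\ \ The infimum is at most $\frac12$, since $Z\in\mathcal U$. Take a minimizing sequence of centered variables $X_n$, and rescale them so that
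$$
M_n(dz):=3a_n\delta_0(dz)+\frac{z^2}{1+z}\lambda_n(dz)
$$
is a probability measure. Along a subsequence, $M_n$ converges weakly on the compact space $[0,\infty]$ to some $M$. The function $z\mapsto(1+z)z^{-2}\rho(itz)$ extends continuously to $[0,\infty]$, with values $-t^2/6$ at $0$ and $-it/2$ at $\infty$. Hence $X_n$ converges in distribution to $X-M(\{\infty\})/2$, where $X$ is either $0$ or a centered member of $\mathcal U$.

If $X=0$, then $M(\{\infty\})=1$ and $P\{X_n\le0\}\to1$, which is impossible. So $X\in\mathcal U$, and Lemma \ref{logc} gives
$$
\liminf_{n\to\infty}P\{X_n\le0\}\ge P\{X<0\}=P\{X\le0\}.
$$
Thus $X$ is a minimizer.\hfill$\Box$

\subsection{First-order conditions}

\begin{lem}\label{foc}
Let $X$ be a centered minimizer with $\lambda\ne0$, and set $p:=F(0)$. After rescaling $X$, we have $F'(0)=p$. Define
$$
G(u):=\frac{F(-u)}{p},\qquad\Delta(u):=\int_0^u[G(v)-1+v]\,dv,\qquad u\ge0 .
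$$
Then, for every $z>0$ in the support of $\lambda$, we have $z\le1$ and
\begin{equation}\label{Delta}
0\le\Delta(u)\le\min\left\{\frac{u^3}{6},\ \frac{z(z-u)^2}{2}\right\},\qquad0\le u\le z .
\end{equation}
\end{lem}

\noindent{\bf Proof.}\ \ Let $\mu$ be a finite signed measure on a compact subset of $(0,\infty)$ such that $\lambda+\varepsilon\mu\ge0$ for small $\varepsilon>0$. Set $m:=\frac12\int z\,\mu(dz)$. Replacing $\lambda$ by $\lambda+\varepsilon\mu$ in (\ref{LK}) convolves the distribution of $X$ with a possibly signed compound Poisson measure and shifts it by $-\varepsilon m$. So $F(0)$ is replaced by
$$
F(\varepsilon m)+\varepsilon\int\frac1z\int_0^z[F(\varepsilon m-u)-F(\varepsilon m)]\,du\,\mu(dz)+O(\varepsilon^2),
$$
and this is at least $p$. Taking $\mu=\delta_z$, we get
$$
\int_0^z[F(-u)-p+f_+u]\,du\ge0,\qquad\forall\,z>0 .
$$
Taking $\mu=-\lambda|_I$ for a compact interval $I\subset(0,\infty)$, we get
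$$
\int_I\frac1z\int_0^z[F(-u)-p+f_-u]\,du\,\lambda(dz)\le0 .
$$
Since $f_+\le f_-$ and $\lambda\ne0$, it follows that $f_+=f_-$. Rescale $X$ so that the common value is $p$. The two inequalities then say that $\Delta\ge0$ everywhere and $\Delta=0$ on the support of $\lambda$.

Let $z$ be a point of this support. Since $\Delta$ has a minimum at $z$, its one-sided derivatives give $G(z-)\le1-z\le G(z+)$. As $G$ is nonincreasing, $G(z)=1-z$. In particular, $z\le1$.

By Lemma \ref{logc}, $\ln G$ is concave with slope $-1$ at $0$, so $e^vG(v)$ is nonincreasing. Hence, for $0\le v\le z$,
$$
G(v)\le e^{-v}\le1-v+\frac{v^2}{2},\qquad G(v)\ge(1-z)e^{z-v}\ge1-v-z(z-v).
$$
Integrating the first bound over $[0,u]$ and the second over $[u,z]$, and using $\Delta(z)=0$, we obtain (\ref{Delta}).\hfill$\Box$

\subsection{Proof of Theorem \ref{thm1}}

Suppose that $X$ is a minimizer with $\lambda\ne0$, normalized as in Lemma \ref{foc}. We will show that $p>\frac12$. This is impossible, because the infimum is at most $\frac12$. By Lemma \ref{exist}, the minimum is then $\frac12$ and every minimizer is normal, as asserted.

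The jumps of $X$ are at most $1$, so $\sigma^2=a+\frac13\int z^2\lambda(dz)$ is finite. Define
$$
\tau:=\frac{\pi\sigma^2}{2},\qquad\beta:=\frac1{24}\int z^3\lambda(dz).
$$
Then
\begin{equation}\label{beta}
0<\beta\le\frac{\sigma^2}{8}=\frac{\tau}{4\pi}.
\end{equation}
Comparing power series, we get
\begin{equation}\label{rem3}
\psi(s)=\frac{\sigma^2s^2}{2}+s^3\int\frac1z\int_0^z\frac{u^3}{6}e^{s(z-u)}du\,\lambda(dz),\qquad s\in\mathbb R .
\end{equation}

We apply Lemma \ref{tilt} with $H=1_{(0,\infty)}$. For fixed $s$ and $z$, set $k(u):=\int_u^zxe^{s(x-u)}dx$. By Fubini's theorem,
$$
N(s)=ap+\int\frac1z\,E\big[k(-X);\ 0\le-X<z\big]\lambda(dz).
$$
We have $k(z)=0$, $k''(u)=(sz-1)e^{s(z-u)}$ and $P\{0\le-X<u\}=p\,[u-\Delta'(u)]$ for almost every $u$. Since $\Delta(0)=\Delta(z)=0$, integration by parts gives
$$
\frac1pE\big[k(-X);\ 0\le-X<z\big]=-\int_0^zk'(u)[u-\Delta'(u)]\,du=\int_0^zk(u)\,du-\int_0^zk''(u)\Delta(u)\,du .
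$$
Moreover, $\int_0^zk(u)du=s^{-1}\int_0^zx(e^{sx}-1)dx$. Therefore
\begin{equation}\label{N}
\frac{N(s)}{p}=\frac{\psi'(s)}{s}+\int\frac{1-sz}{z}\int_0^z\Delta(u)e^{s(z-u)}du\,\lambda(dz).
\end{equation}

\noindent{\bf Step 1:} {\it positive $s$.}\ \ We show that
\begin{equation}\label{step1}
1-\tau\ge1.2\beta .
\end{equation}
Integration by parts and the inequality $e^y-1\ge y$ give
\begin{align*}
\int_0^\infty\frac{\psi'(s)}{s}e^{-\psi(s)}ds&=\int_0^\infty\frac{1-e^{-\psi(s)}}{s^2}ds
=\sqrt\tau+\int_0^\infty\frac{e^{-\sigma^2s^2/2}-e^{-\psi(s)}}{s^2}ds\\
&\ge\sqrt\tau+\int_0^\infty\frac{\psi(s)-\sigma^2s^2/2}{s^2}\,e^{-\psi(s)}ds .
\end{align*}
By (\ref{Delta}) and $z\le1$, for $s>0$ and $0\le u\le z$,
$$
\frac{su^3}{6}+(1-sz)\Delta(u)\ge s\Big[\frac{u^3}{6}-\Delta(u)\Big]+\Delta(u)\ge\min\{s,1\}\frac{u^3}{6}.
$$
Hence the inequality in (\ref{tilt1}), together with (\ref{rem3}) and (\ref{N}), yields
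$$
1\ge\sqrt\tau+\beta\int_0^\infty\min\{s,1\}e^{-\psi(s)}ds .
$$
In particular, $\tau<1$, and so $\psi(s)\le3\sigma^2\rho(s)\le\frac6\pi\rho(s)$ for $s\ge0$. The ratio $\rho(s)/s^2$ is increasing and $\frac6\pi\rho(\frac32)<1.1<\frac98$. Thus $\psi(s)\le s^2/2$ on $[0,\frac32]$. Since
$$
\int_0^{3/2}\min\{s,1\}e^{-s^2/2}ds=1-e^{-1/2}+\sqrt{2\pi}\,[\Phi(3/2)-\Phi(1)]>0.62,
$$
we get $\sqrt\tau\le1-0.62\beta$. As $\beta<0.08$ by (\ref{beta}), squaring proves (\ref{step1}).

\medskip
\noindent{\bf Step 2:} {\it negative $s$, the main term.}\ \ Set $\chi(s):=\psi(-s)$. By the equality in (\ref{tilt1}) and by (\ref{N}),
\begin{equation}\label{split}
\frac{1-p}{p}=A+\int_0^\infty\ell(s)e^{-\chi(s)}ds,
\end{equation}
where
\begin{align*}
A&:=\int_0^\infty\frac{\chi'(s)}{s}e^{-\chi(s)}ds=\int_0^\infty\frac{1-e^{-\chi(s)}}{s^2}ds,\\
\ell(s)&:=\int(1+sz)\int_0^1\Delta(z(1-v))e^{-szv}dv\,\lambda(dz).
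\end{align*}
Under the density $4u^3/z^4$ on $[0,z]$, the mean of $z-u$ is $z/5\le1/5$. So (\ref{rem3}) and Jensen's inequality give
$$
\chi(s)\le\frac{\tau s^2}{\pi}-\beta s^3e^{-s/5},\qquad s\ge0 .
$$
Bounding the concave function $y\mapsto1-e^{-y}$ by its tangent at $y=s^2/\pi$, we get
$$
A\le1+\int_0^\infty\Big[\frac{\tau-1}{\pi}-\beta se^{-s/5}\Big]e^{-s^2/\pi}ds .
$$
The density $\frac2\pi se^{-s^2/\pi}$ has mean $\frac\pi2$. Another application of Jensen's inequality gives
\begin{equation}\label{step2}
A\le\frac{1+\tau}{2}-\frac\pi2e^{-\pi/10}\beta\le\frac{1+\tau}{2}-1.14\beta<1 .
\end{equation}

\noindent{\bf Step 3:} {\it negative $s$, the remainder.}\ \ For $0<v\le1$ and $w\ge0$, we have $(1+w)e^{-wv}\le e^{v-1}/v$. By (\ref{Delta}),
$$
\ell(s)\le24\beta\left[\int_0^{1/3}\frac{v}{2}e^{v-1}dv+\int_{1/3}^1\frac{(1-v)^3}{6}\cdot\frac{e^{v-1}}{v}dv\right].
$$
In the second integral, bound the convex function $e^{v-1}/v$ by its chord on $[\frac13,1]$. The bracket is then at most
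$$
\frac{1}{2e}\Big(1-\frac23e^{1/3}\Big)+\frac{2}{243}\cdot\frac{12e^{-2/3}+1}{5}<0.025 .
$$
Hence $\ell(s)\le0.6\beta$.

The densities $2x1_{(0,1)}(x)$ and $\frac32e^{-3x/2}$ have the same mean, and their difference has the sign pattern $-,+,-$ on $(0,\infty)$. So the first is smaller in the convex order, and $\int_0^12xe^{-wx}dx\le(1+2w/3)^{-1}$ for $w\ge0$. It follows that
$$
\chi'(s)=as+\int\frac z2\Big[1-\int_0^12xe^{-szx}dx\Big]\lambda(dz)\ge\frac{\sigma^2s}{1+2s/3}.
$$
Using $A<1$ and (\ref{beta}), we obtain
\begin{align}
\int_0^\infty\ell(s)e^{-\chi(s)}ds&\le\frac{0.6\beta}{\sigma^2}\int_0^\infty\Big(\frac1s+\frac23\Big)\chi'(s)e^{-\chi(s)}ds=\frac{0.6\beta}{\sigma^2}\Big(A+\frac23\Big)\nonumber\\
&\le\frac{\pi\beta}{2\tau}=\frac{\pi\beta}{2}+\frac{\pi\beta}{2\tau}(1-\tau)\le\frac{\pi\beta}{2}+\frac{1-\tau}{8}.\label{step3}
\end{align}

By (\ref{step1})--(\ref{step3}),
$$
\frac{1-p}{p}\le1-\frac38(1-\tau)+0.44\beta\le1-0.01\beta<1 .
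$$
Thus $p>\frac12$, and the proof of Theorem \ref{thm1} is complete.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}

(i) A self-decomposable distribution without negative jumps has L\'evy density $k(x)/x$ with $k$ nonincreasing (cf. \cite[Corollary 15.11]{Sa}). So Theorem \ref{thm1} applies.

(ii) We have $\int_0^TL_t\,dt=\int_0^T(T-t)\,dL_t$. A jump of size $y$ at a uniformly distributed time contributes an amount which is uniform on $(0,Ty)$. Hence the integral is a non-normal member of $\mathcal U$.

(iii) For $\kappa\le1$, use Theorem \ref{thm1} and Gamma distributions with shape parameter tending to infinity. For $\kappa>1$, take a minimizing sequence with $E[X_n]=1$, and let $d_n\ge0$ be the drift of $X_n$. Then $M_n:=d_n\delta_0+\frac z2\lambda_n(dz)$ is a probability measure, and
$$
-\ln E[e^{-sX_n}]=\int\frac2z\Big(1-\frac{1-e^{-sz}}{sz}\Big)M_n(dz),\qquad s>0 .
$$
The integrand extends continuously to $[0,\infty]$, with values $s$ at $0$ and $0$ at $\infty$. So a subsequence converges in distribution to some $Y\ge0$ with $E[Y]\le1$, which is either constant or a non-normal member of $\mathcal U$. The infimum is at least $P\{Y<\kappa\}\ge P\{Y\le E[Y]\}>\frac12$.\hfill$\Box$

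\section{Variation comparison with the optimal correction}

In this section, we prove Theorem \ref{thm2}. Inequality (\ref{corr}) follows by applying (\ref{tail}) to $X$ and $-X$. We prove (\ref{tail}) with $\gamma_0=c^2$, where $c>0$ is a sufficiently small absolute constant. All constants implied by $O(\cdot)$ are absolute and do not depend on $c$.

Write $q:=P\{Z>1\}\approx0.1587$ and $b:=\sqrt\gamma$. When $E[X]=0$ and $\sigma=1$, the measure $K$ is a probability measure. We then denote by $W$ a random variable with distribution $K$, so that $E[W^2]=b^2$.

\subsection{An extremal distribution}

Define
$$
t(b):=1+\frac b2-\frac{b^2}{25}+\frac{40}{c}(b-c)_+^2,\qquad0\le b\le2c .
$$
This is a $C^1$ function with $\frac14\le t'\le81$. Suppose that (\ref{tail}) fails for some $X$ with $b\le c$. Then there exist $\varepsilon\in(0,c]$ and a smooth nondecreasing function $H_0$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$, such that the scale invariant functional
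$$
Q:=E\big[H_0\big(X/\sigma-t(b)\big)\big]
$$
has supremum greater than $q$ over centered infinitely divisible $X$ with $b\le2c$.

This supremum is attained. Indeed, normalize by $\sigma=1$. The probability measures $K$ with $\int z^2K(dz)\le4c^2$ form a weakly compact set, on which the distribution of $X$ is continuous and $b$ is lower semicontinuous. Since $t$ and $H_0$ are nondecreasing, $Q$ is upper semicontinuous. From now on, $X$ is a maximizer with $\sigma=1$, so that $Q>q$. Set
$$
x:=t(b),\qquad H(y):=H_0(y-x),\qquad f:=E[H'(X)].
$$

We claim that $0<b<2c$. If $b=0$, then $X$ is standard normal and $Q\le q$. For the upper bound, write $X$ as a sum of $n$ i.i.d. variables $Y_i$. By the Cauchy--Schwarz inequality, $nE[|Y_1|^3]\le\sqrt{b^2+3/n}$. Letting $n\to\infty$ in the Berry--Esseen inequality, which holds with constant $1$, we get $Q\le P\{Z>x\}+b$. If $b=2c$, then $x\ge1+40c$, and so $Q\le q-40c\,\varphi(2)+2c<q$. This proves the claim.

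\begin{lem}\label{foc2}
We have $f>0$, and there are constants $g=\frac12+O(c)$ and $h\in[\frac1{8b},\frac{41}{b}]$ such that
\begin{equation}\label{cross}
E[D_zH(X)]=f\,(1+gz+hz^3)\qquad\mbox{for $K$-almost every }z .
\end{equation}
Moreover, $|W|\le\eta:=4b^{1/4}$ almost surely.
\end{lem}

\noindent{\bf Proof.}\ \ Since $H'\ge0$ vanishes outside $[x,x+\varepsilon]$, we have $E[XH'(X)]=\bar xf$ for some $\bar x\in[x,x+\varepsilon]$. Let $I$ be a Borel subset of a compact subset of $\mathbb R\setminus\{0\}$, and replace $K$ by $K+rK|_I$, where $r$ is a small number of either sign. This is admissible because $0<b<2c$. At $r=0$,
$$
\frac{d\sigma}{dr}=\frac12K(I),\qquad\frac{db}{dr}=\int_I\Big(\frac{z^2}{2b}-b\Big)K(dz).
$$
Expanding the compound Poisson factor as in Lemma \ref{foc}, we get
$$
0=\frac{dQ}{dr}=\int_I\left[\frac{E[D_zH(X)]-f}{z}-\frac{\bar xf}{2}-ft'(b)\Big(\frac{z^2}{2b}-b\Big)\right]K(dz).
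$$
As $I$ is arbitrary, (\ref{cross}) holds for $z\ne0$ with $g=\bar x/2-bt'(b)$ and $h=t'(b)/(2b)$. For $z=0$, it is the definition of $f$.

Next we bound $f$ from below. Note that $0\le D_zH\le1/|z|$ and $K\{|z|>1\}\le b^2$. By $x\ge1$, (\ref{stein}) and (\ref{cross}),
$$
q<Q\le E[XH(X)]\le f\,(1+gb+hb^2)+b^2\le2f+b^2 .
$$
Hence $f\ge\frac1{20}$. For $z>0$, (\ref{cross}) now gives $1\ge fhz^4\ge z^4/(160b)$. For $z<0$, it gives $0\le1-h|z|^3$, that is, $|z|^3\le8b$. In both cases $|z|\le\eta$.\hfill$\Box$

\subsection{Proof of inequality (\ref{tail})}

For small $c$ we have $\eta\le\frac1{10}$. Then $\psi''(s)=E[e^{sW}]\ge e^{-|s|/10}$, and hence
\begin{equation}\label{dom}
\min\{\psi(s),s^2/2\}\ge10|s|-100 .
\end{equation}
Thus the function
$$
\Lambda(y):=q\int_0^\infty e^{sy-\psi(s)}ds-(1-q)\int_{-\infty}^0e^{sy-\psi(s)}ds,\qquad0\le y\le2,
$$
is finite. It is increasing, since both of its terms are increasing. Multiplying the two relations in (\ref{tilt1}) by $1-q$ and $q$ respectively, and subtracting, we get
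$$
q-Q\ge\int E\big[\Lambda(X+z)D_zH(X)\big]K(dz).
$$
If $D_zH(X)\ne0$, then $x-z_-\le X+z\le2$, where $z_-:=\max\{-z,0\}$. Define
$$
V:=\frac b2-\frac{b^2}{25}-W_- .
$$
Since $1+V\le x-W_-$, the monotonicity of $\Lambda$ and (\ref{cross}) imply that
\begin{equation}\label{J}
q-Q\ge fJ,\qquad J:=E\big[(1+gW+hW^3)\Lambda(1+V)\big].
\end{equation}
It remains to show that $J>0$, which contradicts $Q>q$.

Set $\mu:=E[W]$, so that $|\mu|\le b\le\eta$. Since $E[|W|^3]\le\eta b^2$, the difference $d(s):=\psi(s)-s^2/2$ satisfies
$$
|d(s)|\le b|s|^3e^{|s|/10},\qquad d(s)=\frac{\mu s^3}{6}+\frac{b^2s^4}{24}+O\big(\eta b^2|s|^5e^{|s|/10}\big).
$$
By Taylor's formula,
$$
\Big|e^{-\psi(s)}-e^{-s^2/2}\Big(1-d(s)+\frac{d(s)^2}{2}\Big)\Big|\le\frac{|d(s)|^3}{6}\max\{e^{-\psi(s)},e^{-s^2/2}\}.
$$
By (\ref{dom}), all these error terms can be integrated against $e^{2|s|}$. Hence, uniformly on $[0,2]$,
$$
\Lambda=\Lambda_0-\frac\mu6\Lambda_0^{(3)}-\frac{b^2}{24}\Lambda_0^{(4)}+\frac{\mu^2}{72}\Lambda_0^{(6)}+O(\eta b^2),
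$$
where $\Lambda_0(y)=[q-P\{Z>y\}]/\varphi(y)$ is the function $\Lambda$ for $\psi(s)=s^2/2$. We have $\Lambda_0(1)=0$ and $\Lambda_0'(y)=1+y\Lambda_0(y)$. So the first six derivatives of $\Lambda_0$ at $1$ are $1,1,3,6,18,48$. Therefore, for $|u|\le2\eta$,
\begin{equation}\label{exp}
\Lambda(1+u)=u-\frac\mu2+\frac{u^2}{2}-\mu u-\frac{b^2}{4}+\frac{2\mu^2}{3}+O\big(\eta(b^2+u^2)\big).
\end{equation}

We first estimate the cubic term in $J$. Put $v_0:=\frac b2-\frac{b^2}{25}$. Then $V=v_0$ when $W\ge0$, and $V<v_0$ when $W<0$. By monotonicity, $W^3\Lambda(1+V)\ge W^3\Lambda(1+v_0)$. Also $\Lambda(1+v_0)=O(b)$ by (\ref{exp}). Hence
$$
hE[W^3\Lambda(1+V)]\ge-\frac{41}{b}\cdot\eta b^2\cdot O(b)=-O(\eta b^2).
$$

For the other terms, set $\delta:=b-E[|W|]\ge0$. We have $E[V]-\frac\mu2=\frac\delta2-\frac{b^2}{25}$ and $E[V^2]=O(b^2)$. By (\ref{exp}), $g=\frac12+O(c)$ and $\eta=O(c^{1/4})$,
\begin{align}
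J\ge{}&\frac\delta2-\frac{b^2}{25}-\frac{b^2}{4}+\frac{2\mu^2}{3}\nonumber\\
&+\Big\{\frac12E[V^2]-\mu E[V]+\frac12E\Big[W\Big(V-\frac\mu2\Big)\Big]\Big\}-O(c^{1/4}b^2).\label{J2}
\end{align}
Note that
$$
V-\frac W2=\frac{b-|W|}{2}-\frac{b^2}{25},\qquad E[(b-|W|)^2]=2b\delta .
$$
By the Cauchy--Schwarz inequality, replacing $V$ by $W/2$ changes the expression in braces by $O(b\sqrt{b\delta}+b^3)$. This is at most $\frac\delta2+O(b^3)$. After the replacement, the expression in braces equals
$$
\frac{b^2}{8}-\frac{\mu^2}{2}+\frac{b^2-\mu^2}{4}.
$$
Substituting into (\ref{J2}) and using $\mu^2\le b^2$, we conclude that
$$
J\ge\frac{b^2}{8}-\frac{\mu^2}{12}-\frac{b^2}{25}-O(c^{1/4}b^2)\ge b^2\Big(\frac1{600}-O(c^{1/4})\Big).
$$
This is positive when $c$ is small enough, and (\ref{tail}) is proved.\hfill$\Box$

\subsection{Optimality of the coefficient $\frac12$}

Let $\theta<\frac12$ and choose $\alpha\in(\frac12,1)$ with $\alpha+\theta<1$. For a positive integer $k$, let $X$ be a Poisson random variable with integer parameter $n:=\lfloor(k+\alpha)^2\rfloor$. Then $\gamma=1/n$ and
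$$
(1+\theta\sqrt\gamma)\sigma=\sqrt n+\theta=k+\alpha+\theta+O(k^{-1}).
$$
For large $k$, the event $\{|X-n|\le(1+\theta\sqrt\gamma)\sigma\}$ is therefore contained in $\{|X-n|\le k\}$. The Edgeworth expansion for lattice distributions (cf. \cite[Section XVI.4]{Fe}) states that, uniformly in the integer $j$,
$$
P\{X\le j\}=\Phi(y)+\frac{(1-y^2)\varphi(y)}{6\sqrt n}+o(n^{-1/2}),\qquad y=\frac{j+\frac12-n}{\sqrt n}.
$$
Taking $j=n+k$ and $j=n-k-1$, we obtain
$$
P\{|X-n|\le k\}=P\{|Z|\le1\}-\frac{(2\alpha-1)\varphi(1)}{k}+o(k^{-1}).
$$
This is less than $P\{|Z|\le1\}$ for all large $k$. The proof of Theorem \ref{thm2} is complete.\hfill$\Box$

\begin{rem}
The restriction on $\gamma$ can be removed at the cost of a second-order term. With $C:=1/\gamma_0$, every nondegenerate infinitely divisible $X$ with finite fourth moment satisfies
$$
P\Big\{|X-E[X]|\le\Big(1+\frac{\sqrt\gamma}{2}+C\gamma\Big)\sigma\Big\}\ge P\{|Z|\le1\}.
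$$
For $\gamma\le\gamma_0$ this follows from (\ref{corr}), and for $\gamma>\gamma_0$ from Chebyshev's inequality.
\end{rem}

\end{document}
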